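\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\interior}{int}

\title{\LARGE A Short Proof of the Ohlin--Pates--Arcak Theorem\\ on the Linear Bellman Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Ohlin, Pates and Arcak study parameterized linear dynamics on a finite-dimensional proper cone, with cost weights in the interior of the dual cone. Assuming that the problem separates into totally ordered blocks, they show that one parameter attains a finite optimal cost from all initial states exactly when a decoupled Bellman equation has a solution in the dual cone. We derive both implications, the optimal value and the optimal parameters from a single telescoping identity. Since this identity also holds when the cost is infinite, no stability analysis is needed. The proof uses no spectral theory, Lagrangian duality or value iteration, and it dispenses with the compactness and continuity hypotheses of the original theorem.
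\end{abstract}

\section{Introduction}

\noindent
How much theory does it take to show that a control problem on a cone is solved by a linear Bellman equation? Ohlin, Pates and Arcak \cite{ohlin25} treat cone-preserving dynamics with a strictly positive linear cost, under a separability and ordering condition (Assumption~\ref{as:1} below). Their Theorem~1 states that a parameter with finite, optimal cost from every initial state exists if and only if a decoupled fixed point equation is solvable in the dual cone. This note proves that theorem in full by summing one telescoping series.

The only earlier proof of this exact statement known to us is the one in \cite{ohlin25}. It first characterizes finite cost by a spectral radius condition and expresses the cost through a resolvent. Necessity is then shown by contradiction: an improved parameter is selected, seen to be stabilizing, and evaluated by a second fixed point equation. Sufficiency takes a different argument, built on a conic program, its Lagrangian dual, an exchange of infimum and supremum, and compactness of the parameter set.

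The closest related theorems rest on value iteration. Pates and Rantzer \cite{pates24} use it for linear dynamics with a conic constraint on state and input. Li and Bertsekas \cite{li25} use it for semilinear dynamics on the orthant, together with general results on nonnegative-cost dynamic programming and the Perron--Frobenius theorem. Al Ahdab and Leth \cite{ahdab26} develop the recursion for risk-sensitive problems on cones. These works have different hypotheses and reach conclusions that we do not address. Applied to the present theorem, their route would require minimizers at every iterate, convergence of the iterates, passage to the limit inside the minimum, and a further argument that every fixed point gives the optimal cost. The order-theoretic optimality results of Sargent and Stachurski \cite{sargent23} assume that each policy operator has a unique fixed point. Here, a parameter with infinite cost has none in the dual cone.

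The ingredients of our proof are classical. The telescoping identity is a form of the performance difference lemma \cite{howard60,kakade02}, known in linear-quadratic control as completion of squares. Testing optimality by changing one block is Howard's policy improvement step \cite{howard60}. The idea that a policy either approaches the goal or incurs infinite cost is familiar from shortest path and terminal state problems \cite{bertsekas91,bertsekas15}. Our observation is that, in the setting of \cite{ohlin25}, the identity holds for every parameter, stabilizing or not, and that both implications then reduce to checking a sign. The note provides:

\begin{itemize}
    \item A self-contained proof of \cite[Theorem~1]{ohlin25} from this identity, with no topology on the parameter set.
    \item Two variants with the same proof. In one, a least element in each block replaces the total order. In the other, which needs compactness and continuous data, finite cost from one interior state suffices.
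\end{itemize}

The problem is stated in Section~II, and the theorem is proved in Section~III. Section~IV specializes it to the standard examples, and Section~V concludes.

\subsection{Notation}

\noindent
Throughout, $\mathcal{H}$ is a finite-dimensional real Hilbert space and $\mathcal{A}^*$ is the adjoint of an operator $\mathcal{A}$. The cone ${\mathcal{X}\subset\mathcal{H}}$ is \textit{proper}: closed, convex, pointed and with nonempty interior. In particular, it contains a basis of $\mathcal{H}$. Its dual is
\begin{equation*}
    \mathcal{X}^*=\{\lambda\in\mathcal{H}:\ip{\lambda}{x}\ge0\text{ for all }x\in\mathcal{X}\}.
\end{equation*}
We write $\lambda\succeq\mu$ when ${\lambda-\mu\in\mathcal{X}^*}$. A set is \textit{totally ordered} if any two of its members are comparable under $\succeq$. By $\min$ we mean the least element. For totally ordered sets this is the same as a minimal element, which is the convention of \cite{ohlin25}. For ${w\in\interior\mathcal{X}^*}$, the weighted norm of \cite{ohlin25} is needed only at points ${x\in\mathcal{X}}$, where it equals ${\norm{x}_w=\ip{w}{x}}$.

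\section{Problem setup}

\noindent
To each $P$ in a nonempty set $\mathcal{P}$, associate a linear operator $\mathcal{A}_P$ on $\mathcal{H}$ with ${\mathcal{A}_P\mathcal{X}\subseteq\mathcal{X}}$ and a weight ${h(P)\in\interior\mathcal{X}^*}$. The control problem is
\begin{equation}\label{eq:optprob}
    \begin{aligned}
        \underset{P\in\mathcal{P}}{\textnormal{Minimize}} &\;\;\; J_P(x_0):=\sum_{t=0}^{\infty}\norm{x(t)}_{h(P)}\\
        \textnormal{subject to} &\;\;\; x(t+1)=\mathcal{A}_Px(t),\;\; x(0)=x_0\in\mathcal{X}.
    \end{aligned}
\end{equation}
Trajectories stay in $\mathcal{X}$, so $J_P(x_0)$ is well defined in $[0,\infty]$. The structural hypothesis is that of \cite{ohlin25}.

\begin{assumption}\label{as:1}
    The parameter ${P=(P_1,\dots,P_n)}$ ranges over a product ${\mathcal{P}=\mathcal{P}_1\times\dots\times\mathcal{P}_n}$, and
    \begin{equation}\label{eq:decomp}
        \mathcal{A}_P=\sum_{i=1}^n\mathcal{A}_{P_i},\qquad h(P)=\sum_{i=1}^nh_i(P_i).
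    \end{equation}
    For every ${\lambda\in\mathcal{X}^*}$ and every $i$, the set
    \begin{equation*}
        \mathcal{S}_i(\lambda)=\{h_i(P_i)+\mathcal{A}_{P_i}^*\lambda:P_i\in\mathcal{P}_i\}
    \end{equation*}
    is totally ordered.
\end{assumption}

\begin{remark}
    In \cite{ohlin25}, $\mathcal{P}$ is also compact and $\mathcal{A}_P$ is continuous in $P$. Theorem~\ref{th:main} needs neither. Existence of the minima in \eqref{eq:p} below is part of statement ($ii$), and is proved when ($ii$) is deduced from ($i$).
\end{remark}

\section{Main Result}

\noindent
We now state and prove \cite[Theorem~1]{ohlin25} in this setting.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:1}, statements ($i$) and ($ii$) are equivalent:
\begin{itemize}
\item[($i$)] Some ${P_*\in\mathcal{P}}$ satisfies
\begin{equation*}
    J_{P_*}(x_0)=\inf_{P\in\mathcal{P}}J_P(x_0)<\infty\quad\text{for all }x_0\in\mathcal{X}.
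\end{equation*}
\item[($ii$)] Some ${\lambda\in\mathcal{X}^*}$ satisfies
\begin{equation}\label{eq:p}
    \lambda=\sum_{i=1}^n\min_{P_i\in\mathcal{P}_i}\left(h_i(P_i)+\mathcal{A}_{P_i}^*\lambda\right).
\end{equation}
\end{itemize}
In that case $\lambda$ is unique in $\mathcal{X}^*$, it lies in $\interior\mathcal{X}^*$, and \eqref{eq:optprob} has optimal value $\norm{x_0}_\lambda$. The parameters $P_*$ in ($i$) are exactly those whose blocks attain the minima in \eqref{eq:p}.
\end{theorem}

\begin{proof}
Given ${\lambda\in\mathcal{X}^*}$, define the residual
\begin{equation*}
    r_P=h(P)+\mathcal{A}_P^*\lambda-\lambda.
\end{equation*}
For any ${P\in\mathcal{P}}$ and ${x_0\in\mathcal{X}}$, telescoping along the trajectory ${x(t)=\mathcal{A}_P^tx_0}$ gives
\begin{multline*}
    \ip{\lambda}{x_0}+\sum_{t=0}^{N-1}\ip{r_P}{x(t)}\\
    =\sum_{t=0}^{N-1}\ip{h(P)}{x(t)}+\ip{\lambda}{x(N)}.
\end{multline*}
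The right side tends to $J_P(x_0)$. If ${J_P(x_0)=\infty}$, this is because ${\ip{\lambda}{x(N)}\ge0}$. Otherwise ${\ip{h(P)}{x(N)}\to0}$, and then ${\ip{\lambda}{x(N)}\to0}$, since the interior point $h(P)$ satisfies ${h(P)\succeq\varepsilon\lambda\succeq0}$ for some ${\varepsilon>0}$. In both cases,
\begin{equation}\label{eq:id}
    J_P(x_0)=\ip{\lambda}{x_0}+\sum_{t=0}^{\infty}\ip{r_P}{x(t)}.
\end{equation}

\textit{(ii)}$\implies$\textit{(i)}: Let $\lambda$ solve \eqref{eq:p}, and let $P_*$ be any parameter whose blocks attain the minima. By \eqref{eq:decomp}, ${r_{P_*}=0}$ and ${r_P\succeq0}$ for all $P$. Hence \eqref{eq:id} yields
\begin{equation}\label{eq:value}
    J_P(x_0)\ge\ip{\lambda}{x_0}=J_{P_*}(x_0)
\end{equation}
for all ${P\in\mathcal{P}}$ and ${x_0\in\mathcal{X}}$.

\textit{(i)}$\implies$\textit{(ii)}: Put ${\lambda=\sum_{t=0}^\infty(\mathcal{A}_{P_*}^*)^th(P_*)}$. This series converges, because its pairing with each ${x_0\in\mathcal{X}}$ sums to ${J_{P_*}(x_0)<\infty}$ and $\mathcal{X}$ contains a basis. Thus ${\ip{\lambda}{x_0}=J_{P_*}(x_0)\ge0}$ on $\mathcal{X}$, so ${\lambda\in\mathcal{X}^*}$. Splitting off the first term of the series shows that ${r_{P_*}=0}$.

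Let $P$ agree with $P_*$ outside block $i$. Then ${r_P=r_P-r_{P_*}}$ is a difference of two members of $\mathcal{S}_i(\lambda)$, so ${r_P\succeq0}$ or ${r_P\preceq0}$. The terms of the series in \eqref{eq:id} are therefore all nonnegative or all nonpositive. Their sum is ${J_P(x_0)-J_{P_*}(x_0)\ge0}$, so the first term $\ip{r_P}{x_0}$ is nonnegative. As ${x_0\in\mathcal{X}}$ is arbitrary, ${r_P\succeq0}$. This holds for every ${P_i\in\mathcal{P}_i}$, which means that block $i$ of $P_*$ attains $\min\mathcal{S}_i(\lambda)$. Since $i$ is arbitrary, the equation ${r_{P_*}=0}$ is \eqref{eq:p}.

Finally, \eqref{eq:value} shows that any solution ${\lambda\in\mathcal{X}^*}$ gives the optimal value at every ${x_0\in\mathcal{X}}$, which determines $\lambda$ uniquely. It is interior because ${\lambda=h(P_*)+\mathcal{A}_{P_*}^*\lambda\succeq h(P_*)}$. The two implications give the two directions of the description of $P_*$.
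\end{proof}

The proof of the theorem is complete. The next two remarks reuse the argument under other hypotheses.

\begin{remark}\label{rem:least}
    Theorem~\ref{th:main} remains true if, in Assumption~\ref{as:1}, each $\mathcal{S}_i(\lambda)$ is required to have a least element instead of being totally ordered. The total order was used only to give $r_P$ a sign in the step \textit{(i)}$\implies$\textit{(ii)}. In that step, choose $P_i$ to attain the least element. Then ${r_P\preceq0}$, and the same sign argument gives ${r_P\succeq0}$. Hence ${r_P=0}$, so block $i$ of $P_*$ attains the least element too.
\end{remark}

\begin{remark}
    Suppose, in addition to Assumption~\ref{as:1}, that $\mathcal{P}$ is compact and that $\mathcal{A}_P$ and $h(P)$ are continuous in $P$. Then ($i$) and ($ii$) hold as soon as some parameter has finite cost from some ${\bar{x}\in\interior\mathcal{X}}$. Indeed, ${P\mapsto J_P(\bar{x})}$ is a supremum of continuous functions, so it attains a finite minimum at some $P_*$. For each ${x\in\mathcal{X}}$ there is ${\varepsilon>0}$ with ${\bar{x}-\varepsilon x\in\mathcal{X}}$, so $J_{P_*}$ is finite on $\mathcal{X}$ and $\lambda$ can be defined as before. For a change in one block, the sign argument at $\bar{x}$ gives ${\ip{r_P}{\bar{x}}\ge0}$. A nonzero ${r_P\preceq0}$ would pair strictly negatively with the interior point $\bar{x}$. Hence ${r_P\succeq0}$, and ($ii$) follows as before. Related passages from local to global optimality in Markov decision processes are studied in \cite{stachurski24}.
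\end{remark}

\section{Examples}

\noindent
The equations recovered here are well known. We include them to show how the hypotheses are checked.

\subsection{The Linear-Quadratic Regulator}

\noindent
Let $\mathcal{X}$ be the semidefinite cone in the space of symmetric matrices with the trace inner product. For positive definite $Q$ and $R$, set
\begin{equation*}
    \mathcal{A}_Kx=(A+BK)x(A+BK)^\top,\quad h(K)=Q+K^\top RK.
\end{equation*}
Treat the gain $K$ as a single block that ranges over all matrices of the appropriate size, stabilizing or not. For ${\lambda\succeq0}$, put ${G=R+B^\top\lambda B}$ and ${K_\lambda=-G^{-1}B^\top\lambda A}$. Then
\begin{multline*}
    h(K)+\mathcal{A}_K^*\lambda=Q+A^\top\lambda A-K_\lambda^\top GK_\lambda\\
    +(K-K_\lambda)^\top G(K-K_\lambda).
\end{multline*}
These matrices need not be totally ordered, but ${K=K_\lambda}$ gives a least one. Remark~\ref{rem:least} applies, and \eqref{eq:p} is the Riccati equation ${\lambda=Q+A^\top\lambda A-K_\lambda^\top GK_\lambda}$.

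\subsection{Stochastic Shortest Path}

\noindent
Let ${\mathcal{X}=\mathbb{R}^n_+}$, with one standard basis vector $e_i$ for each nonterminal state. In state $i$, the action $P_i$ costs ${c_i(P_i)>0}$, and the vector ${p_i(P_i)\in\mathbb{R}^n_+}$ lists its probabilities of moving to the nonterminal states. Take ${\mathcal{A}_{P_i}=p_i(P_i)e_i^\top}$ and ${h_i(P_i)=c_i(P_i)e_i}$. Each $\mathcal{S}_i(\lambda)$ consists of multiples of $e_i$, so Assumption~\ref{as:1} holds and \eqref{eq:p} reads
\begin{equation*}
    \lambda_i=\min_{P_i\in\mathcal{P}_i}\left(c_i(P_i)+p_i(P_i)^\top\lambda\right),\quad i=1,\dots,n.
\end{equation*}
The action sets are arbitrary. This covers the linearly solvable problems of \cite{todorov06} with positive nonterminal state costs. There, an action is a transition distribution with finite Kullback--Leibler divergence from a reference, and $c_i$ is the state cost plus that divergence.

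\section{Conclusions}

\noindent
The theorem of \cite{ohlin25} follows from the identity \eqref{eq:id}, read in two directions. A nonnegative residual gives a lower bound on the cost, and optimality forces any residual with a definite sign to be nonnegative. Strict positivity of the cost weight makes the identity valid for all parameters, and Assumption~\ref{as:1} supplies the definite sign when a single block is changed.

\end{document}
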